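# Thinning the Bag: How Much Memory Does a Hop-proof Mining Pool Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised pay-per-last-$N$-shares (RPPLNS) replaces the queue of PPLNS by a bag, and so needs far fewer states. We ask whether any pool can do better. We consider budget-balanced finite-state pools with $m$ miners that update their state in the same way on shares and blocks. We require them to be hop-proof, and to divide the variance of every miner's portion of a block by at least $N$, whatever the hash powers. Every such pool has at least $(N/e)^{m-1}/(m-1)!$ states, against $\binom{N+m-1}{m-1}$ for RPPLNS. We also give a new protocol, thinned RPPLNS, which halves the variance of RPPLNS with no more memory as $m$ and $N/m$ grow. In that regime, our bounds determine the optimal memory to within $0.45$ bits per miner. Finally, among pools that weight shares without looking at their owners, RPPLNS is exactly optimal, and the best deterministic pool has $\Theta(N^{2m-1})$ states for fixed $m$.

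## 1 Introduction

A mining pool measures the work of its members by the shares they submit, and uses this record to divide each block reward. The division should be steady, so that it stays close to the miners' hash powers. It should also be hop-proof, so that nobody gains by choosing when to take part. Both properties require the operator to remember something about the past.

Pay-per-last-$N$-shares (PPLNS) remembers the owners of the last $N$ shares in order, which takes $m^N$ states for $m$ miners. Lazos, Marmolejo-Cossío, Zhou and Katz [8] proposed RPPLNS, in which each new share evicts a uniformly random share from a bag of size $N$. Only the composition of the bag matters, so $\binom{N+m-1}{m-1}$ states suffice once it is full. This comparison of two protocols leaves three questions unanswered:

1. Could a hop-proof pool of some other design be as steady with far fewer states?
2. Does RPPLNS make the best use of the memory it has?
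3. How much of the saving is due to randomness?

**Our Contributions.** We work with budget-balanced finite-state pools whose transitions treat blocks like other shares, as PPLNS and RPPLNS do. A pool has *variance reduction* $N$ if, for all hash powers, each miner's portion of a block has at most $1/N$ times the variance it would have if the finder kept everything.

Our main result is that a hop-proof pool with variance reduction $N$ has at least
$$\frac{(N/e)^{m-1}}{(m-1)!}$$
states, for every $m\ge2$ and $N\ge1$. An argument that only counts the payment vectors needed for accuracy gives order $N^{(m-1)/2}$ for fixed $m$. We obtain the other half of the exponent from hop-proofness, using optimal transport.

RPPLNS can nevertheless be improved. We introduce *thinned RPPLNS*, which evicts shares in proportional batches and has exactly the expected payments of an RPPLNS pool. As $m\to\infty$ and $N/m\to\infty$, the memory needed for variance reduction $N$ is as follows, up to $o(1)$.

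| | Bits per miner |
|---|---|
| RPPLNS | $\log_2(N/m)+1.44\ldots$ |
| Thinned RPPLNS | at most $\log_2(N/m)+0.44\ldots$ |
| Any hop-proof pool | at least $\log_2(N/m)$ |

Equivalently, in this regime the variance of RPPLNS can be divided by $2$ without extra memory, but not by more than $e$. We do not determine the best constant between these two.

For the third question we consider *share-based* pools, which weight shares without looking at their owners. Among hop-proof pools of this kind, RPPLNS has the fewest states possible. Deterministic ones need $\Theta(N^{2m-1})$ states for fixed $m$. Within this class, then, the exponential saving over PPLNS needs no randomness, and randomness saves about half of the remaining bits.

### 1.1 Structure of the Paper

Section 2 sets out the model and defines thinned RPPLNS, whose properties we prove in Section 3. Section 4 contains the general lower bound. Section 5 treats share-based pools, and Section 6 lists open questions.

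### 1.2 Related Work

Rosenfeld [12] develops hop-proof reward schemes, including the geometric method and variants of PPLNS. Fisch, Pass and shelat [5] show that geometric weights are optimal for miners with discounted power utility. Schrijvers et al. [14] study incentive compatibility, and Can et al. [4] take an axiomatic approach. The closest work to ours is [8], from which we take the state-machine model and the number of states as a measure of cost. Its Theorem 2 compares PPLNS with RPPLNS. We know of no earlier lower bound that uses hop-proofness, or that applies to arbitrary pools with many miners.

For two miners, the RPPLNS bag is Samaniego's estimator of a coin's bias [13], also called the imaginary sliding window. Leighton and Rivest [9] prove that its error is optimal in order, which gives an $\Omega(N)$ bound for $m=2$. See [3] for a survey, and [11] for finite-state exponential averages in prediction. Aden-Ali et al. [1] and Wang [15] prove space lower bounds for maintaining many approximate counters. These results concern accuracy alone and do not give our bound for general $m$.

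Our protocol is built from known parts. Random admission followed by unbiased rescaling appears in approximate counting [15], and downsampling appears in time-biased reservoirs [6]. The rounding is Madow's systematic sampling [10]. Our lower bound uses the transport theorem of Aurenhammer, Hoffmann and Aronov [2]. Comparing the drift of a process with the volumes of gradient cells is the idea behind the discrete Alexandrov–Bakelman–Pucci principle [7].

## 2 Pools as State Machines

### 2.1 Pool Basics

There are $m\ge2$ miners, and we write $d=m-1$. Let $\Delta$ be the probability simplex in $\mathbb R^m$, with interior $\Delta^\circ$ and vertices $e_1,\dots,e_m$. Logarithms are natural unless marked otherwise.

**States and Payments.** A pool has a finite state set $S$, a possibly random transition rule, and a payment function $P:S\to\Delta$. In each turn some miner $i$ submits a share, and the pool moves from $s$ to a state $s'$ whose law depends only on $(s,i)$. Independently, the share is a block with probability $1/D$, in which case a unit reward is divided according to $P(s')$.

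We assume that every state can be reached from every other. Discarding start-up states in this way can only lower the count. The pool is *deterministic* if $(s,i)$ determines $s'$.

**Pool-hopping.** Miners may watch the pool and adjust their effort. A *schedule* is a map $p:S\to\Delta^\circ$, where $p(s)$ is the law of the next share's owner in state $s$. Each schedule has a unique steady state $\nu$. The pool is *hop-proof* if, under every schedule, each miner's fraction of the rewards equals their fraction of the shares:
$$\sum_s\nu(s)P(s)=\sum_s\nu(s)p(s).$$
This is equivalent to each state having a well-defined vector of outstanding claims, as in the treatment of hopping in [8, 12].

**Lemma 1.** *A pool is hop-proof if and only if it has a ledger, that is, a map $\Psi:S\to\mathbb R^m$ such that for all $s$ and $i$,*
$$\mathbb E[\Psi(s')\mid s,i]=\Psi(s)-P(s)+e_i. \tag{1}$$

*Proof.* For any $\Psi$, let $\delta(s,i)$ be the left side of (1) minus the right side. Under any schedule, stationarity gives
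$$\sum_s\nu(s)\sum_ip_i(s)\delta(s,i)=\sum_s\nu(s)\big(P(s)-p(s)\big).$$
Hence a pool with a ledger is hop-proof.

Conversely, suppose the pool is hop-proof, and consider the uniform schedule $u$. Since $P-u$ has mean zero in its steady state, the Poisson equation for this chain has a solution. That is, there is a $\Psi$ with $\sum_iu_i\delta(s,i)=0$ for every $s$. Now change the schedule at a single state $s$ to an arbitrary $p\in\Delta^\circ$. The displayed identity becomes $\nu(s)\sum_ip_i\delta(s,i)=0$. As $\nu(s)>0$ and $p$ is arbitrary, $\delta(s,i)=0$ for all $i$. ∎

Summing (1) over turns shows that a hop-proof pool has a constant $K$ such that, for every sequence of owners $i_1,i_2,\dots$ and every horizon $H$,
$$\Big\|\sum_{t=1}^H\big(\mathbb E P(s_t)-e_{i_t}\big)\Big\|_\infty\le K. \tag{2}$$

**Variance Reduction.** For constant hash powers $p\in\Delta^\circ$, write $\nu_p$ for the steady state and $\sigma_i^2=p_i(1-p_i)$. In a hop-proof pool $P_i$ has mean $p_i$, so the reward of miner $i$ in one turn has variance
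$$\frac{p_i^2+\operatorname{Var}(P_i)}{D}-\frac{p_i^2}{D^2}.$$
Only $\operatorname{Var}(P_i)$ depends on the protocol. We say that the pool has *variance reduction* $N\ge1$ if
$$\operatorname{Var}_{\nu_p}(P_i)\le\sigma_i^2/N\qquad\text{for all }p\in\Delta^\circ\text{ and all }i.$$
PPLNS and RPPLNS with parameter $N$ meet this with equality, since a miner's number of stored shares is binomial. Note that we measure the reward paid in a turn, whereas Theorem 1 of [8] measures the lifetime reward of a share.

### 2.2 Thinned RPPLNS

Half of the variance in RPPLNS comes from choosing which share to evict. To remove it, we let the bag grow for a while and then shrink all holdings in proportion.

Fix positive integers $n$ and $q\le n/2$, and let $L=n+q$. A state is a vector $c\in\mathbb R^m_{\ge0}$ whose total $|c|$ is an integer in $\{n,\dots,L-1\}$. The payment is $P(c)=c/|c|$. When miner $i$ submits a share, the operator does the following:

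- With probability $(|c|+1)/L$, it accepts the share and replaces $c$ by $c+e_i$.
- If now $|c|=L$, it *thins* the bag, replacing $c$ by a random vector $R(c)\ge0$ with $|R(c)|=n$ and $\mathbb E[R(c)\mid c]=nc/L$.

Both of our choices of $R$ use *systematic rounding* [10]. Given $x_1,\dots,x_r\ge0$ with partial sums $X_j$ and $X_0=0$, draw one uniform $U\in[0,1)$ and replace $x_j$ by
$$\lfloor X_j+U\rfloor-\lfloor X_{j-1}+U\rfloor.$$
Each entry, and also the total, is rounded up or down without bias, and so has variance at most $1/4$. If $X_r$ is an integer, the total is preserved, and entry $j$ has variance at most $\min(x_j,X_r-x_j)$.

The *plain* version takes $R(c)$ to be the systematic rounding of $nc/L$. Section 3.3 gives a refined version. In both, we start from an integer bag of size $n$ and take $S$ to be a closed communicating class of reachable states.

## 3 Properties of Thinned RPPLNS

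### 3.1 Fairness and Robustness to Pool-hopping

**Theorem 1.** *Thinned RPPLNS is hop-proof. From the same initial payment vector, and for every fixed sequence of owners, its expected payments equal those of RPPLNS with bag size $L$.*

*Proof.* Accepting a share of miner $i$ changes $P$ by $(e_i-P)/(|c|+1)$, and thinning preserves the expectation of $P$. Therefore
$$\mathbb E[P(s')\mid s,i]=P(s)+\frac{e_i-P(s)}{L}. \tag{3}$$
RPPLNS with bag size $L$ obeys the same linear recursion. Multiplying (3) by $L$ shows that $LP$ is a ledger. ∎

### 3.2 Variance Reduction

Fix $p\in\Delta^\circ$. Let $\rho_i$ be the mean of $\operatorname{Var}(R(c)_i\mid c)$ over thinnings in the steady state.

**Theorem 2.** *In thinned RPPLNS,*
$$\operatorname{Var}(P_i)\le\frac{\sigma_i^2}{2n}+\frac{q\sigma_i^2}{n^2}+\frac{\rho_i}{qn}.$$

*Proof.* The acceptance probability depends only on $|c|$. Hence the owners of accepted shares are independent with law $p$. Moreover, given $|c|=n+t$, the steady-state bag is distributed as the bag $t$ acceptances after a steady-state thinning.

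Let $Z=c_i-p_i|c|$ just after a thinning. Its value after the next thinning is
$$Z'=\frac nL(Z+Y)+\eta.$$
Here $Y$ is a sum of $q$ independent centred indicators of variance $\sigma_i^2$, and $\eta$ is the rounding error. Both $Y$ and $\eta$ have mean zero given what precedes them. Stationarity gives $\mathbb EZ=0$, and $A=\mathbb EZ^2$ satisfies
$$A=(n/L)^2(A+q\sigma_i^2)+\rho_i.$$
Since $L^2-n^2=q(L+n)$,
$$A=\frac{n^2\sigma_i^2}{L+n}+\frac{L^2\rho_i}{q(L+n)}\le\frac{n\sigma_i^2}{2}+\frac{n\rho_i}{q},$$
where $L^2\le n(L+n)$ because $q\le n/2$. Given $|c|=n+t$, the mean of $(P_i-p_i)^2$ is $(A+t\sigma_i^2)/(n+t)^2$, which is at most $(A+q\sigma_i^2)/n^2$. ∎

The plain version stores only an integer bag of size less than $L$, and has $\rho_i\le1/4$. If $q\ll n$, it therefore has about half the variance of RPPLNS for every miner with $q\sigma_i^2\gg1$.

The gain is not confined to a single turn. By (3), the covariance of $P_i$ at lag $a$ is $(1-1/L)^a\operatorname{Var}(P_i)$ in both protocols. So the protocol-dependent part of the variance of a miner's income falls by the same factor over every horizon.

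No pool with these expected payments can gain more than a factor of two. Conditioned on the owners, the mean of $P_i$ is a geometric average, and this average already has variance $\sigma_i^2/(2L-1)$.

### 3.3 State Space

The plain version does little for very small miners, for whom one share is a coarse unit. We now let small holdings be fractional, and show that this costs almost nothing.

Fix integers $k\ge2$ and $n\ge k^7m$, and set
$$q=k^4m,\qquad b=\frac{n}{k^3m}.$$
Then $q\le n/k^3$ and $b\ge1$. All entries of $c$ will be multiples of $1/k$. The *refined* version thins in two steps.

1. Apply systematic rounding to $kqc/L$, divide by $k$, and subtract the result from $c$. Call the remainder $y$.
2. Call an entry of $y$ *large* if it is at least $b$. Apply systematic rounding to all large entries except the last, and adjust the last so that the total is unchanged.

Each $kc_i$ is an integer that is at least $kqc_i/L$, so $y\ge0$. Also $|y|=n$ and $\mathbb E[y\mid c]=nc/L$. The second step is unbiased and moves only large entries, each by less than $1$. Thus the two steps define a valid $R$.

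**Theorem 3.** *For integers $k\ge2$ and $n\ge k^7m$, the refined version has variance reduction $2n/(1+6/k)$ and at most*
$$k^4m^2\,e^{m+4m/k}\,(n/m)^{d}$$
*states.*

*Proof.* We begin with the variance. By the proof of Theorem 2, $c_i/L$ has mean $p_i$ at a thinning, and hence so does $y_i/n$. We use the concavity of $\min(x,1-x)$ and the bound $\min(p_i,1-p_i)\le2\sigma_i^2$.

The first step adds variance at most $(q/k)\min(c_i/L,1-c_i/L)$ to entry $i$. The mean of this is at most $2q\sigma_i^2/k$.

The second step changes entry $i$ only if it is large and some other entry is large too. In that case $\min(y_i,n-y_i)\ge b$, and the added variance is at most $1/4$. So the added variance is always at most $\min(y_i,n-y_i)/(4b)$. The mean of this is at most $n\sigma_i^2/(2b)=q\sigma_i^2/(2k)$.

Hence $\rho_i\le5q\sigma_i^2/(2k)$, and Theorem 2 gives
$$\operatorname{Var}(P_i)\le\frac{\sigma_i^2}{2n}\Big(1+\frac2{k^3}+\frac5k\Big)\le\frac{\sigma_i^2}{2n}\Big(1+\frac6k\Big).$$

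We now count states. Just after a thinning, there is an index $j$ such that every other non-integer entry is less than $b$. Let $F$ be the set of non-integer entries other than $j$. Acceptances do not change $F$, and fewer than $q$ of them separate any state from the last thinning. Thus every state has such an index $j$ with
$$\sum_{i\in F}c_i\le bm+q\le 2n/k^3.$$

Put $\lambda=m/L$ and $\mu=mk^2/(2n)$. Every state satisfies
$$\lambda\sum_{i\notin F,\ i\ne j}c_i+\mu\sum_{i\in F}c_i\le m+m/k.$$
A state is determined by $j$, its total, and its other $d$ entries. Therefore
$$|S|\le mq\,e^{m+m/k}\Big(\sum_{x=0}^\infty e^{-\lambda x}+\sum_{x=1}^\infty e^{-\mu x/k}\Big)^d\le mq\,e^{m+m/k}\Big(1+\frac Lm+\frac{2n}{km}\Big)^d.$$
The last bracket is at most $(n/m)(1+k^{-7}+k^{-3}+2/k)\le(n/m)e^{3/k}$, which proves the claim. ∎

## 4 A Lower Bound for Every Hop-proof Pool

In this section we fix a hop-proof pool with variance reduction $N$. The proof has two parts. First, under any fixed hash powers the ledger forces the steady state to spread over many states. Second, each state can serve only a small range of hash powers.

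For $p\in\Delta^\circ$, define
$$G(p)=\prod_{i=1}^mp_i,\qquad \chi_p(y)^2=\sum_{i=1}^m\frac{(y_i-p_i)^2}{p_i}\quad(y\in\Delta).$$
Adding the variance guarantees of all miners gives
$$\mathbb E_{\nu_p}\big[\chi_p(P(s))^2\big]\le\sum_{i=1}^m\frac{1-p_i}{N}=\frac dN. \tag{4}$$
We integrate over $\Delta$ in its first $d$ coordinates, so that its volume is $1/d!$. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

### 4.1 The Steady State Has Large Entropy

We use the following result of [2]. Let $\mathcal B\subset\mathbb R^d$ be a convex body, let $x_1,\dots,x_J\in\mathbb R^d$ be distinct, and let $a_1,\dots,a_J>0$ sum to $\operatorname{vol}\mathcal B$. Then there are reals $w_1,\dots,w_J$ such that, for each $j$, the cell
$$\{\xi\in\mathcal B:\ \xi\cdot x_j-w_j\ge\xi\cdot x_l-w_l\text{ for all }l\}$$
has volume $a_j$.

**Lemma 2.** *For every $p\in\Delta^\circ$, the Shannon entropy of $\nu_p$ satisfies*
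$$\exp\big(\operatorname{Ent}(\nu_p)\big)\ge d!\,\omega_d\,\sqrt{G(p)}\,(N/d)^{d/2}.$$

*Proof.* A bar denotes the first $d$ coordinates of a vector. Let $M=\operatorname{diag}(\bar p)-\bar p\bar p^{\mathsf T}$. Then $\det M=G(p)$, and $\chi_p(y)^2=(\bar y-\bar p)^{\mathsf T}M^{-1}(\bar y-\bar p)$. The ellipsoid $\mathcal B=\{\xi:\xi^{\mathsf T}M\xi\le1\}$ has volume $\omega_d/\sqrt{G(p)}$. By Cauchy–Schwarz, $|\xi\cdot(\bar y-\bar p)|\le\chi_p(y)$ for every $\xi\in\mathcal B$.

Let $\Psi$ be a ledger. Apply the result above to the distinct values of $\bar\Psi$, with volumes proportional to their probabilities under $\nu_p$. Write $w(s)$ and $C_s$ for the weight and cell of the point $\bar\Psi(s)$. Several states may share a point, so
$$\operatorname{vol}C_s\ge\nu_p(s)\,\omega_d/\sqrt{G(p)}. \tag{5}$$
Define
$$v_i=\bar e_i-\bar p,\qquad h_i(s)=\max_{\xi\in C_s}\xi\cdot v_i,\qquad r(s)=\sum_{i=1}^mp_ih_i(s).$$

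We first show that $r$ is small on average. For $\xi\in C_s$ and any state $s'$, the definition of a cell gives
$$w(s')-w(s)\ge\xi\cdot\big(\bar\Psi(s')-\bar\Psi(s)\big).$$
Taking expectations and using (1),
$$\mathbb E[w(s')\mid s,i]-w(s)\ge\xi\cdot\big(\bar e_i-\bar P(s)\big)\ge\xi\cdot v_i-\chi_p(P(s)).$$
The left side does not involve $\xi$. We may therefore maximise over $\xi\in C_s$ separately for each $i$; this is where we need (1) for every possible owner. Now average over $i\sim p$ and $s\sim\nu_p$. The left side vanishes by stationarity, so (4) gives
$$\mathbb E\,r(s)\le\mathbb E\,\chi_p(P(s))\le\sqrt{d/N}. \tag{6}$$

Next we show that a cell with small $r$ has small volume. On $C_s$, the $m$ affine functions $p_i(h_i(s)-\xi\cdot v_i)$ are non-negative. Their sum is $r(s)$, because $\sum_ip_iv_i=0$. The first $d$ of them thus map $C_s$ into a simplex of volume $r(s)^d/d!$, and the linear part of this map is $-M$. Hence $G(p)\operatorname{vol}C_s\le r(s)^d/d!$. Together with (5), this gives
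$$\nu_p(s)\le\frac{r(s)^d}{d!\,\omega_d\sqrt{G(p)}}.$$
Take logarithms and average over $s$. The lemma follows from $\mathbb E\ln r\le\ln\mathbb Er$ and (6). ∎

### 4.2 Each State Serves Few Hash Powers

**Lemma 3.** *For every $y\in\Delta$,*
$$I(y):=\int_\Delta e^{-N\chi_p(y)^2/2}\,G(p)^{-1/2}\,dp\le(2\pi/N)^{d/2}.$$

*Proof.* We first show that $I(y)$ does not depend on $y$. For $a\ge0$ and $x>0$, let $f_a(x)=x^{-1/2}e^{-N(a-x)^2/(2x)}$. Then $I(y)$ is the value at $1$ of the convolution $f_{y_1}*\dots*f_{y_m}$. This convolution is continuous on $(0,\infty)$ by dominated convergence, since $f_a(x)\le x^{-1/2}$.

The standard integral $\int_0^\infty x^{-1/2}e^{-\alpha/x-\beta x}dx=\sqrt{\pi/\beta}\,e^{-2\sqrt{\alpha\beta}}$ gives, for $\theta\ge0$,
$$\int_0^\infty e^{-\theta x}f_a(x)\,dx=\sqrt{\frac{2\pi}{N+2\theta}}\;\exp\Big(a\big(N-\sqrt{N^2+2N\theta}\big)\Big).$$
So the Laplace transform of the convolution depends on $y$ only through $\sum_iy_i=1$. Hence $I(y)=I(e_m)$.

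To evaluate this, substitute $u_i=p_i/p_m$ for $i\le d$, and put $z=\sum_iu_i$. Then
$$\chi_p(e_m)^2=z,\qquad dp=(1+z)^{-m}du,\qquad G(p)=(1+z)^{-m}\prod_iu_i.$$
Therefore
$$I(e_m)=\int_{(0,\infty)^d}e^{-Nz/2}(1+z)^{-m/2}\prod_iu_i^{-1/2}\,du\le\Big(\int_0^\infty e^{-Nu/2}u^{-1/2}du\Big)^d=(2\pi/N)^{d/2}.\quad∎$$

### 4.3 Counting States

**Theorem 4.** *For all $m\ge2$ and $N\ge1$, a hop-proof pool with variance reduction $N$ has at least $(N/e)^{m-1}/(m-1)!$ states.*

*Proof.* Fix $p\in\Delta^\circ$. By Jensen's inequality, (4) and Lemma 2,
$$\sum_se^{-N\chi_p(P(s))^2/2}=\mathbb E_{\nu_p}\Big[\frac{e^{-N\chi_p(P(s))^2/2}}{\nu_p(s)}\Big]\ge e^{\operatorname{Ent}(\nu_p)-d/2}\ge d!\,\omega_d\sqrt{G(p)}\Big(\frac N{ed}\Big)^{d/2}.$$
Divide by $\sqrt{G(p)}$ and integrate over $\Delta$. Lemma 3 gives
$$|S|\,(2\pi/N)^{d/2}\ge\omega_d\Big(\frac N{ed}\Big)^{d/2}.$$
Stirling's bounds give $\Gamma(d/2+1)\le\sqrt{\pi d}\,(d/2e)^{d/2}e^{1/(6d)}$, and so $\omega_d\ge(2\pi e/d)^{d/2}/\sqrt{2\pi d}$. They also give $d!\ge\sqrt{2\pi d}\,(d/e)^d$. Thus
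$$|S|\ge\frac{(N/d)^d}{\sqrt{2\pi d}}\ge\frac{(N/e)^d}{d!}.\quad∎$$

RPPLNS with bag size $N_0$ has at most $(N_0+d)^d/d!$ states. So a hop-proof pool with no more states than this cannot have variance reduction above $e(N_0+m-1)$. Combining the two directions gives the table in the introduction.

**Theorem 5.** *Let $S^*(m,N)$ be the least number of states in a hop-proof pool with variance reduction $N$. As $m\to\infty$ and $N/m\to\infty$,*
$$\log_2\frac Nm-o(1)\le\frac{\log_2S^*(m,N)}{m-1}\le\log_2\frac{eN}{2m}+o(1).$$
*The corresponding quantity for RPPLNS is $\log_2(eN/m)+o(1)$.*

*Proof.* The lower bound and the value for RPPLNS follow from Theorem 4 and Stirling's formula. For the upper bound, take
$$k=\big\lfloor\min\{m,(N/2m)^{1/7}\}\big\rfloor,\qquad n=\lceil(1+6/k)N/2\rceil.$$
Then $k\to\infty$ and $n\ge k^7m$. Theorem 3 gives variance reduction $N$ with $\ln|S|\le d\ln(eN/2m)+O(m/k+\ln m)$. ∎

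### 4.4 Pools that React to Blocks

A pool might use different transitions for shares and blocks, for example to start a new round. This weakens Theorem 4 by at most a factor of $m$.

To see this, let $Q(s,i)$ be the expected division of a block submitted by miner $i$ in state $s$. Let $s'$ follow the transition averaged over whether the share is a block. If the pool is hop-proof, the proof of Lemma 1 gives a map $\Phi$ with $\mathbb E[\Phi(s')\mid s,i]=\Phi(s)+e_i-Q(s,i)$.

Now form a pool on pairs $(s,i)$, which pays $Q(s,i)$ and moves to $(s',j)$ on a share from miner $j$. It fits our model and has the ledger $\Phi(s)+e_i$. Its payments are conditional expectations of the original ones, so their variance is no larger. Theorem 4 therefore bounds $m|S|$ from below.

## 5 Share-based Pools

Thinning looks at who owns each share, whereas PPLNS and RPPLNS do not. Fix a starting state. We call a pool *share-based* if there is a random array of non-negative weights $w_{t,j}$ and vectors $z_t\ge0$ with the following property. For every sequence of owners, the payments $P(s_t)$ are distributed as
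$$z_t+\sum_{j=1}^tw_{t,j}\,e_{i_j}. \tag{7}$$
The law of the array must not depend on the owners. The term $z_t$ pays for claims held at the start. In such a pool, dividing one's shares among several accounts has no effect on anyone's total income. The queue-bag protocols of [8] are further examples.

We record three facts about a hop-proof share-based pool with variance reduction $N$.

First, apply (2) to a sequence in which miner $i$ submits nothing. This shows that $\sum_t\mathbb Ez_{t,i}<\infty$ for each $i$, and hence $\mathbb E\sum_jw_{t,j}\to1$.

Second, let $V_t=\sum_jw_{t,j}^2$. For independent owners with law $p$, conditioning on the array gives $\mathbb E(P_i(s_t)-p_i)^2\ge\sigma_i^2\,\mathbb EV_t$. The time average of the left side tends to the steady-state variance, so
$$\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb EV_t\le\frac1N. \tag{8}$$

Third, an ordered set of $\ell$ shares has $\binom{\ell+d}{d}$ *monotone labellings*, in which the owners' indices are non-decreasing. If all these shares have positive weights, distinct monotone labellings give distinct weighted sums. Indeed, the total weight of owners $1,\dots,i$ determines how many of the shares they hold.

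### 5.1 Randomised Pools

**Theorem 6.** *Let $N\ge2$ be an integer. A hop-proof share-based pool with variance reduction $N$ has at least $\binom{N+d}{d}$ states, and RPPLNS attains this bound.*

*Proof.* Suppose that in every turn, almost surely, at most $N-1$ weights are positive. Then $\mathbb EV_t\ge(\mathbb E\sum_jw_{t,j})^2/(N-1)$. The right side tends to $1/(N-1)$, contradicting (8).

So in some turn $t$, at least $N$ weights are positive with positive probability. Almost surely, (7) lies in $P(S)$ for each of the finitely many choices of $i_1,\dots,i_t$. Fix an outcome with both properties, and label $N$ shares of positive weight monotonically, keeping the other owners fixed. This gives $\binom{N+d}{d}$ distinct elements of $P(S)$. RPPLNS attains the bound, with its bag as a ledger. ∎

### 5.2 Deterministic Pools

**Theorem 7.** *Let $N\ge24$ be an integer and let $\ell=\lfloor N/24\rfloor$. The least number of states in a deterministic, hop-proof, share-based pool with variance reduction $N$ lies between*
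$$\ell\binom{\ell+d}{d}^2\qquad\text{and}\qquad\frac Nm\binom{N+d}{d}^2.$$
*For fixed $m$, it is therefore $\Theta(N^{2m-1})$.*

*Proof.* For the upper bound we pay in shifts, a known variant of PPLNS (see [12]). Keep a paid bag $a$ with $|a|=N$ and a waiting bag $c$ with $|c|<N$, and pay $a/N$. New shares join $c$. When $c$ reaches size $N$, it replaces $a$ and is emptied. The map $c+(N-|c|)a/N$ is a ledger, and $a$ is multinomial in the steady state. The number of states is $\binom{N+d}{d}\binom{N+d}{d+1}$, which equals the stated bound.

For the lower bound, note that the array in (7) is now deterministic. Each $z_{t,i}$ is a coordinate of a payment, and each $w_{t,j}$ is a difference of two such coordinates. So they take finitely many values. Write $C=\binom{\ell+d}{d}$.

*Shares expire.* By the first fact above, $z_t=0$ for large $t$. Let $W_j=\sum_tw_{t,j}$. Apply (2) with miner $1$ owning exactly the shares in a finite set $J$. This shows that $\sum_{j\in J}(W_j-1)$ is bounded uniformly in $J$.

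Taking singletons, each share has a bounded number of positive weights, so the $W_j$ take finitely many values. Taking general $J$, it follows that $W_j=1$ for all but finitely many $j$. We say that a share *expires* in the last turn in which its weight is positive. It is *live* at $T$ if it was submitted by turn $T$ and expires after $T$.

*Many shares are live.* Let $\Lambda_T=\sum_{j\le T}\sum_{t>T}w_{t,j}$. For large $T$,
$$\Lambda_T-\Lambda_{T-1}=W_T-\sum_jw_{T,j}=0,$$
so $\Lambda_T$ is eventually a constant $\Lambda$.

For large $t$, the weights in turn $t$ sum to $1$, and the $a$ youngest shares carry at most $\sqrt{aV_t}$ of this. Hence
$$\sum_j(t-j)w_{t,j}\ge\sum_{a\ge1}\big(1-\sqrt{aV_t}\big)_+\ge\frac1{3V_t}-1.$$
Also $\sum_{T\le H}\Lambda_T\ge\sum_{t\le H}\sum_j(t-j)w_{t,j}$. Dividing by $H$ and using Jensen's inequality with (8), we get $\Lambda\ge N/3-1\ge7\ell$. For large $T$, each live share contributes at most $1$ to $\Lambda_T$. So at least $7\ell$ shares are live at every large $T$.

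*Separated groups must be stored separately.* Suppose that $J_1,\dots,J_r$ are groups of $\ell$ shares, all submitted by turn $t$ and expiring no earlier than $t$. Suppose also that every share in a group expires strictly before every share in the next. We claim that at least $C^r$ states are reachable in turn $t$.

Label each group monotonically, and fix all other owners, past and future. The state in turn $t$ then determines all payments from that turn onwards. Add up the payments from the first expiry in $J_r$ onwards. Every share of $J_r$ has positive weight in this sum, and the earlier groups have none. The sum therefore determines the labelling of $J_r$. Subtract the contribution of $J_r$ and repeat. This recovers all $r$ labellings and proves the claim.

There are now two cases.

*Case 1: in every sufficiently late turn, fewer than $2\ell$ shares expire.* At a large $t$, sort the live shares by expiry. Those of ranks $1,\dots,\ell$, ranks $3\ell+1,\dots,4\ell$ and ranks $6\ell+1,\dots,7\ell$ form three separated groups. Hence $|S|\ge C^3\ge\ell C^2$.

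*Case 2: there are infinitely many turns in which at least $2\ell$ shares expire.* Take a large such turn $T$, and any $t$ with $T-\ell<t\le T$. By turn $t$, at least $\ell$ of the shares expiring at $T$ have been submitted, and so have at least $\ell$ of those live at $T$. Thus at least $C^2$ states are reachable in each of these $\ell$ turns.

It remains to show that these $\ell$ sets of states are disjoint. Suppose that one state is reachable in turns $t$ and $t+\tau$, with $1\le\tau<\ell$. Supplying the same future owners in both runs, and changing one owner at a time, gives $w_{u+\tau,j+\tau}=w_{u,j}$ for all $u\ge j>t$. So for $j>t$, share $j+\tau$ expires exactly $\tau$ turns after share $j$. Once the first $t$ shares have expired, shares expiring together must then have distinct residues modulo $\tau$. There are at most $\tau$ of them, which contradicts the assumption of this case. Hence $|S|\ge\ell C^2$. ∎

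Since $\binom{\ell+d}{d}\ge48^{-d}\binom{N+d}{d}$, the best deterministic share-based pool uses twice as many bits as RPPLNS, up to an additive $O(m+\log N)$. It must keep track of two separate groups of shares, whereas random eviction lets old and new shares occupy one bag.

## 6 Conclusion and Future Work

At a given variance, no hop-proof pool in our model improves on the memory of RPPLNS by more than a constant number of bits per miner. RPPLNS is exactly optimal among share-based pools. A pool that looks at the owners of its shares can save a further bit per miner when $m$ and $N/m$ are large. Three questions remain.

### 6.1 The Constant between $2$ and $e$

Lemma 2 bounds each transport cell by an enclosing simplex. The cells must also tile a convex body, and the proof does not exploit the restrictions this places on their shapes. Doing so might narrow the gap in Theorem 5.

### 6.2 Strategic Hoarding

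Theorem 1 matches expected payments for fixed sequences of reports. It does not cover a miner who withholds shares or blocks in response to the bag, and we make no claim about such strategies. It would be useful to know whether a steadier bag makes the states that reward hoarding in [8] rarer.

### 6.3 More Miners than Shares

Theorem 4 gives nothing when $N\le m-1$, and Theorem 3 needs a bag much larger than $m$. When most miners hold no shares at all, a different trade-off between memory and variance may apply.
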